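# Bayesian thresholding at least as sparse as the signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak Besov spaces measure sparsity by counting, at each level, the wavelet coefficients that exceed a threshold. We require an estimator to have, with probability tending to one, counts no larger than those of the signal, at all levels and all thresholds. VisuShrink has this property but loses a logarithmic factor. We work in the Gaussian white noise model, over the weak and strong Besov balls of the regular zone, with Besov sequence losses of index $1\le q<\infty$, which include the integrated squared error. We show that the logarithm is unnecessary, and we determine the constrained minimax risk up to a factor $1+o(1)$. For a given loss, one empirical Bayes rule attains it on all these balls. It caps the Bayes estimate by the monotone transport of the data onto an estimated prior. Asymptotically, the constraint multiplies the minimax risk by at most $2^{\max(1,q-1)}$. On the weak Besov balls, when $q>1$, this factor stays bounded away from one.

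**Key Words:** adaptive estimation, empirical Bayes, exact minimax risk, sparsity, wavelet thresholding, weak Besov spaces.

**AMS subject classification:** 62G05, 62C12, 62C20.

## 1 Introduction

### 1.1 Motivation

We observe the wavelet coefficients $\beta_{jk}$ of a function $f$ in white noise:
$$y_{jk}=\beta_{jk}+\varepsilon z_{jk},\qquad z_{jk}\overset{iid}{\sim}\mathcal N(0,1),\quad j\ge0,\quad 1\le k\le 2^j. \tag{1.1}$$
Rivoirard (2001) describes the sparsity of $f$ by the counts
$$N_\beta(j,\lambda)=\#\{k:|\beta_{jk}|>\lambda\},$$
on which weak Besov spaces are built. His ParetoThresh procedure fits a Pareto prior to estimates of these counts and derives thresholds from it. On most of his test signals it has a much smaller error than the VisuShrink rule of Donoho and Johnstone (1994), but it produces artefacts. Lowering the Pareto index removes some of them and generally increases the error. We ask whether this conflict is inherent in the problem, and how large it is.

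Forbidding every false coefficient costs a power of $\log(1/\varepsilon)$, as Proposition 2.1 below shows. The counts suggest a different requirement: the reconstruction should be *at least as sparse as the signal*, meaning that with high probability
$$N_{\hat\beta}(j,\lambda)\le N_\beta(j,\lambda)\qquad\text{for all } j\ge0,\ \lambda\ge0. \tag{1.2}$$
Such an estimate belongs to every weak or strong Besov ball that contains $\beta$, including the non convex ones, with no increase of the radius. It has no more non zero coefficients than $\beta$, and its best $N$-term approximation errors in $L_2$ are no larger.

VisuShrink satisfies (1.2), because it shrinks each coefficient below its true size (Donoho (1995)). Its logarithmic loss is removed by SureShrink (Donoho and Johnstone (1995)) and by empirical Bayes thresholding (Johnstone and Silverman (2005)). Zhang (2005) even attains the exact minimax $L_2$ risk adaptively over strong Besov balls. None of these results includes (1.2). For sparse vectors, false discovery rate thresholding (Abramovich, Benjamini, Donoho and Johnstone (2006)) and sparse priors (Castillo and van der Vaart (2012)) control the number of selected coordinates, but only up to a constant factor. We know of no earlier estimator that satisfies (1.2) for every signal and attains the minimax rate on a ball of the regular zone.

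### 1.2 Outline

For Besov sequence losses of index $q\ge1$ and balls of the regular zone, Theorem 3.1 gives the exact asymptotic minimax risk under (1.2). The price of the constraint is a bounded factor. It cannot be avoided on weak Besov balls when $q>1$: there, *no* asymptotically minimax estimator is at least as sparse as the signal.

The solution has a Bayesian form. Under (1.2), the best rule for a prior $G$ takes the smaller of two values: the usual Bayes estimate, and the image of the observation under the increasing map that transports its law onto $G$. We replace $G$ by a lower confidence bound for the histogram of the coefficients. Theorem 4.1 shows that the resulting rule satisfies (1.2) for every signal, with probability at least $1-5\varepsilon$, and attains the constrained minimax risk on every regular ball. Theorem 4.2 shows that it also attains the constrained Bayes risk under the Pareto priors of the regular zone, without knowing their parameters.

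Several ingredients have precedents.

- Matching the histogram of the estimates to that of the parameters goes back to Louis (1984). Shen and Louis (1998) assign estimated quantiles by rank.
- García Trillos and Sen (2024) and Jaffe, Ignatiadis and Sen (2025) solve by optimal transport the Bayes problem in which the two laws must be *equal*. The latter authors give empirical Bayes approximations. The factor 2 for squared error under that constraint appears in Blau and Michaeli (2018).
- Brennan, Vinayak and Jamieson (2020) give simultaneous lower confidence bounds for the proportion of effects above a threshold, in the spirit of Donoho (1988). Ours use deconvolution kernels (see Fan (1991)).
- The reduction to scalar priors is the minimax Bayes method of Johnstone (1994) and Donoho and Johnstone (1998). The formula for the unconstrained risk in Theorem 3.1 is of this known type, and we include it for comparison.

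What is new here is a one-sided constraint that holds for each fixed signal, its exact minimax cost, and a rule that attains this cost adaptively.

### 1.3 Contents

Section 2 introduces the losses, the balls and the constraint. Section 3 presents the scalar Bayes problem and the main result. Section 4 constructs the thresholding rule. All proofs are in section 5.

## 2 Sparse estimation over weak Besov spaces

### 2.1 Losses and balls

We use a periodic orthonormal wavelet basis, omit the scaling coefficient, and identify $f$ with $\beta$. The noise level $\varepsilon\le e^{-1}$ is known. Fix $1\le q<\infty$ and $\gamma>0$. The risk is
$$\mathcal R_\varepsilon(\hat\beta,\beta)=\mathbb E_\beta\sum_{j\ge0}2^{j(\gamma-1)}\sum_k|\hat\beta_{jk}-\beta_{jk}|^q .$$
For $\gamma=q(s'+\frac12)$, the loss is the $q$-th power of the sequence norm of $\mathcal B_{s',q,q}$. For $q=2$ and $\gamma=1$, it is the integrated squared error.

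For $0<r,p<\infty$, the weak Besov ball is
$$\mathcal W^*(r,p)(C)=\Big\{\beta:\ \sup_{\lambda>0}\lambda^p\sum_j2^{j(\frac r2-1)}N_\beta(j,\lambda)\le C^p\Big\},$$
and we set $\delta=r/(2p)$. For $0<p,u\le\infty$, the strong ball $\mathcal B_{s,p,u}(C)$ is defined by
$$\Big\|\Big(2^{j\delta}\big(2^{-j}\textstyle\sum_k|\beta_{jk}|^p\big)^{1/p}\Big)_{j\ge0}\Big\|_{\ell_u}\le C,\qquad \delta=s+\tfrac12 ,$$
with the usual modification if $p=\infty$.

**Definition 2.1.** A weak or strong ball is *regular* if $\delta\min(p,q)>\gamma$.

This is the regular zone of Rivoirard (2001, 2006), with the natural condition $s>s'$, where $s=\delta-\frac12$. For the $L_2$ loss it reads $s>(\frac1p-\frac12)_+$.

### 2.2 The sparsity constraint

**Definition 2.2.** We write $\beta'\preceq\beta$ if $N_{\beta'}(j,\lambda)\le N_\beta(j,\lambda)$ for all $j$ and all $\lambda\ge0$.

For $x\in\mathbb R^n$, let $x_1^*\ge\dots\ge x_n^*$ be the ordered absolute values of its coordinates. Then $\beta'\preceq\beta$ means that $(\beta'_{j\cdot})^*\le(\beta_{j\cdot})^*$ coordinatewise, at each level. If one of our balls contains $\beta$, it contains every $\beta'\preceq\beta$.

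Fix any $\nu_\varepsilon$ such that $5\varepsilon\le\nu_\varepsilon\to0$. We compare
$$R_\varepsilon(\Theta)=\inf_{\hat\beta}\sup_{\beta\in\Theta}\mathcal R_\varepsilon(\hat\beta,\beta)$$
with $R^{sp}_\varepsilon(\Theta)$, the same infimum restricted to estimators satisfying
$$\inf_{\beta\in\Theta}\mathbb P_\beta(\hat\beta\preceq\beta)\ge1-\nu_\varepsilon .$$
Estimators may be randomized.

The relation $\preceq$ does not say where the coefficients are. Certifying their positions changes the rate, as the following variant of a result of Donoho (1995) shows.

**Proposition 2.1.** *Let $\Theta$ be a regular ball and $\nu>0$. Suppose that for each $\beta\in\Theta$, with probability at least $\nu$, $\hat\beta_{jk}=0$ whenever $\beta_{jk}=0$. Then, for some $c>0$ and all small $\varepsilon$,*
$$\sup_{\beta\in\Theta}\mathcal R_\varepsilon(\hat\beta,\beta)\ge c\big(\varepsilon\sqrt{\log(1/\varepsilon)}\big)^{q-\gamma/\delta}.$$

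## 3 The exact price of sparsity

### 3.1 The prior model

Let $G$ be a symmetric law on $\mathbb R$. Take $X\sim G$ and $Z\sim\mathcal N(0,1)$ independent, and set $Y=X+Z$. The posterior loss is
$$c_G(x,y)=\mathbb E\big[|x-X|^q\mid Y=y\big].$$
We use three rules.

- The *Bayes rule* $B_G(y)$ minimizes $c_G(\cdot,y)$. If the minimizers form an interval, we take its midpoint.
- The *transport rule* is $T_G(y)=\operatorname{sign}(y)\,Q_G(F_G(|y|))$. Here $F_G$ is the distribution function of $|Y|$ and $Q_G$ is the left continuous quantile function of $|X|$. This rule is non decreasing, and $T_G(Y)\sim G$.
- The *capped rule* is
$$D_G(y)=\operatorname{sign}(y)\min\big(|B_G(y)|,|T_G(y)|\big).$$

We set
$$b(G)=\mathbb E|B_G(Y)-X|^q,\qquad \rho(G)=\mathbb E|D_G(Y)-X|^q .$$
When $q=2$, $B_G$ is the posterior mean and
$$\rho(G)=b(G)+\mathbb E\big(|B_G(Y)|-|T_G(Y)|\big)_+^2 .$$

The posterior mean is not in general a thresholding rule, which led Abramovich, Sapatinas and Silverman (1998) to the posterior median. The capped rule thresholds under every loss, as soon as $G$ has an atom at $0$. It vanishes on $[-t,t]$, where $\mathbb P(|Y|>t)=\mathbb P(X\ne0)$.

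### 3.2 The main result

For $x\in\mathbb R^n$, let $G[x]$ be the law giving mass $\frac1{2n}$ to each of the points $\pm x_k$. Define
$$I_\varepsilon(\beta)=\varepsilon^q\sum_j2^{j\gamma}\,b\big(G[\beta_{j\cdot}/\varepsilon]\big),\qquad I^{sp}_\varepsilon(\beta)=\varepsilon^q\sum_j2^{j\gamma}\,\rho\big(G[\beta_{j\cdot}/\varepsilon]\big).$$

**Theorem 3.1.** *Let $\Theta$ be a regular weak or strong Besov ball, and let $\varepsilon\to0$.*

*(i) Both minimax risks are of order $\varepsilon^{q-\gamma/\delta}$, and*
$$R^{sp}_\varepsilon(\Theta)\sim\sup_{\beta\in\Theta}I^{sp}_\varepsilon(\beta),\qquad R_\varepsilon(\Theta)\sim\sup_{\beta\in\Theta}I_\varepsilon(\beta).$$

*(ii) We have $\limsup R^{sp}_\varepsilon(\Theta)/R_\varepsilon(\Theta)\le2^{\max(1,q-1)}$.*

*(iii) Suppose that $q>1$, and that $\Theta$ is a weak ball, or a strong ball with $\delta u>\gamma$. Then*
$$\liminf R^{sp}_\varepsilon(\Theta)/R_\varepsilon(\Theta)>1 .$$

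**Note.** The condition $\delta u>\gamma$ holds whenever $u\ge p$. So (iii) covers the Hölder balls $\mathcal B_{s,\infty,\infty}(C)$ and the Sobolev balls $\mathcal B_{s,2,2}(C)$ of the regular zone.

## 4 Thresholding rules

### 4.1 Estimating the counts from below

We describe the rule at level $j$, in units of the noise. Write $n=2^j$, $\theta=\beta_{j\cdot}/\varepsilon$ and $y=y_{j\cdot}/\varepsilon=\theta+z$. Set
$$\ell=\ell_j=j+\log(1/\varepsilon),\quad \kappa=\max(1,2\gamma),\quad \Lambda=\sqrt{2(\kappa+2)\ell},\quad a=\ell^{-1/4},\quad \omega=\ell^{1/3}.$$

Fix an even probability density in the Schwartz class whose characteristic function $\chi$ vanishes outside $[-1,1]$. For instance, take the normalized square of the Fourier transform of a smooth even bump supported in $[-\frac12,\frac12]$. Let $\Psi$ be its distribution function, and put
$$g(x)=\frac12+\frac1\pi\int_0^\omega\chi(w/\omega)\,e^{w^2/2}\,\frac{\sin wx}{w}\,dw .$$
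Fourier inversion and the bound $e^t-1\le te^t$ give
$$\mathbb E\,g(x+Z)=\Psi(\omega x),\qquad |g(x)-\Psi(\omega x)|\le \frac{e^{\omega^2/2}}{2\pi}. \tag{4.1}$$

For $\lambda$ in the grid $\mathcal G=\{a,2a,\dots\}\cap(0,e^\ell]$, let
$$S(\lambda)=\sum_{k=1}^n\big[g(y_k-\lambda-a)+g(-y_k-\lambda-a)\big],\qquad \hat N(\lambda)=S(\lambda)-\Delta,$$
where
$$\Delta=2n\Psi(-\omega a)+2\Lambda e^{\omega^2/2}\sqrt n .$$
Let $L'_k=\max\{\lambda\in\mathcal G:\hat N(\lambda)\ge k\}$, with $\max\emptyset=0$. Finally, let $L_k$ be the point of $[(y_k^*-\Lambda)_+,\,y_k^*+\Lambda]$ nearest to $L_k'$.

The sequence $L=(L_1,\dots,L_n)$ is non negative and non increasing. We shall see that it is a lower confidence bound for $\theta^*$. At the levels that carry the risk, its mean error tends to zero, whereas that of the universal bound $(y^*-\Lambda)_+$ need not.

### 4.2 The rule and its risk

We take $\hat G=G[L]$ as the prior. Let $\mathrm{rk}(k)$ be the rank of $|y_k|$ in decreasing order. The estimator is
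$$\hat\theta_k=\operatorname{sign}(y_k)\,\min\big(|B_{\hat G}(y_k)|,\ L_{\mathrm{rk}(k)}\big),\qquad \hat\beta_{jk}=\varepsilon\hat\theta_k. \tag{4.2}$$
It sets to zero every observation whose rank exceeds the number of positive $L_k$. It depends on $\varepsilon$ and on the loss, but not on any ball.

**Theorem 4.1.** *The estimator (4.2) has the following properties.*

*(i) For every $\beta$, $\ \mathbb P_\beta(\hat\beta\preceq\beta)\ge1-5\varepsilon$.*

*(ii) For every regular ball $\Theta$,*
$$\sup_{\beta\in\Theta}\big|\mathcal R_\varepsilon(\hat\beta,\beta)-I^{sp}_\varepsilon(\beta)\big|=o(\varepsilon^{q-\gamma/\delta}).$$
*Hence, by Theorem 3.1, its maximal risk over $\Theta$ is equivalent to $R_\varepsilon^{sp}(\Theta)$.*

*(iii) There is $K=K(q,\gamma)$ such that, for every $\beta$,*
$$\mathcal R_\varepsilon(\hat\beta,\beta)\le K\sum_j2^{j(\gamma-1)}\sum_k\min\big(|\beta_{jk}|,\varepsilon\sqrt{\ell_j}\big)^q+K\varepsilon^q .$$

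Part (iii) is the usual bound for VisuShrink, and it covers the critical zone $p<q$, $r/2=\gamma>1$. On such a weak ball, $|\beta_{jk}|\le\varepsilon$ once $j$ exceeds a multiple of $\log(1/\varepsilon)$, so $\ell_j$ may be replaced by $\log(1/\varepsilon)$. Integrating the bound on the counts then gives the rate $(\varepsilon\sqrt{\log(1/\varepsilon)})^{q-p}$, which is the critical rate reported by Rivoirard (2001).

### 4.3 Pareto priors and discussion

Consider the prior $\Pi$ of Rivoirard (2001). The $\beta_{jk}$ are independent and symmetric, and
$$|\beta_{jk}|=\min\big(C2^{-j\delta}(W_{jk}-1),\ \mu_j\big),$$
where $W_{jk}$ is Pareto($p$) and $\inf_j\mu_j>0$. Let $G_{j,\varepsilon}$ be the law of $\beta_{jk}/\varepsilon$.

**Theorem 4.2.** *If $\delta\min(p,q)>\gamma$, the Bayes risk of (4.2) under $\Pi$ is equivalent to*
$$\varepsilon^q\sum_j2^{j\gamma}\rho(G_{j,\varepsilon}).$$
*Any estimator for which the joint probability of $\hat\beta\preceq\beta$ tends to one has Bayes risk at least $1-o(1)$ times this quantity.*

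So the Pareto index, which ParetoThresh leaves to the user, need not be chosen.

Our results have limits. The exact risk is given by a variational formula, as it is without the constraint. We do not know whether Theorem 3.1 (iii) holds for $q=1$. The deconvolution step converges slowly, and we make no claim about the accuracy of (4.2) in small samples.

## 5 Appendix: Proofs

The letters $K$ and $c$ denote positive constants that may change from line to line. They never depend on $\varepsilon$, on the level or on the signal. For $x\in\mathbb R^n$ we use the normalized quantities
$$\|x\|_m=\Big(\frac1n\sum_k|x_k|^m\Big)^{1/m},\qquad \bar N_x(\lambda)=\frac1n\#\{k:|x_k|>\lambda\}.$$

We use three classical facts about rearrangements.

- $\|x^*-x'^*\|_m\le\|x-x'\|_m$ for $1\le m\le\infty$.
- Among the couplings $(U,U')$ of two laws on $\mathbb R$, the increasing one minimizes $\mathbb E|U-U'|^m$ for $m\ge1$.
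- It also minimizes $\mathbb E\,c(U,U')$ for any bounded continuous $c$ that is *submodular*, meaning that $c(x',y)-c(x,y)$ is non increasing in $y$ when $x<x'$ (Cambanis, Simons and Stout (1976)).

### 5.1 The scalar problem

**Lemma 5.1.** *Let $G$ and $G_n$ be symmetric laws.*

*(a) $c_G$ is convex in $x$, submodular, and $c_G(-x,-y)=c_G(x,y)$. The rule $B_G$ is odd and non decreasing.*

*(b) $b(G)\le\mathbb E|Z|^q$. For $m\ge q$, both $\mathbb E|B_G(Y)-X|^m$ and $\mathbb E|T_G(Y)-X|^m$ are at most $3^m\mathbb E|Z|^m$.*

*(c) Suppose that $G_n\to G$ weakly and $(x_n,y_n)\to(x,y)$. Then $c_{G_n}(x_n,y_n)\to c_G(x,y)$. For $y$ outside a countable set depending only on $G$, also $B_{G_n}(y_n)\to B_G(y)$ and $T_{G_n}(y_n)\to T_G(y)$. The functionals $b$ and $\rho$ are weakly continuous.*

*(d) $b(G)\le\rho(G)\le2^{\max(1,q-1)}b(G)$.*

*(e) There is an even function $V\ge1$ with $\int V\,dG\le2$ such that, for all $y$ and $t$,*
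$$|B_G(y)-t|^2\le K\big(1+|y-t|^2+\log V(t)\big),\qquad K=K(q).$$

**Proof.** (a) For $x<x'$, the difference $|x'-X|^q-|x-X|^q$ is non increasing in $X$. The posterior law increases stochastically with $y$, by the monotone likelihood ratio property. This proves submodularity, which implies that both endpoints of the set of minimizers are non decreasing in $y$. The other claims are immediate.

(b) Compare $B_G(y)$ with the decision $y$. This gives $b(G)\le\mathbb E|Z|^q$ and, by the triangle inequality under the posterior,
$$|B_G(Y)-Y|\le2\,\mathbb E[|Z|^q\mid Y]^{1/q}.$$
Jensen's inequality yields the bound for $B_G$. The pair $(T_G(Y),Y)$ is the increasing coupling of the laws of $X$ and $Y$, so $\mathbb E|T_G(Y)-Y|^m\le\mathbb E|Z|^m$. This yields the bound for $T_G$.

(c) Let $\varphi$ be the normal density. The bounded continuous functions $t\mapsto\varphi(y_n-t)$ and $t\mapsto|x_n-t|^q\varphi(y_n-t)$ converge uniformly, which gives the first claim. By convexity, the minimizers converge whenever $c_G(\cdot,y)$ has a unique minimizer.

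Uniqueness always holds if $q>1$. If $q=1$ and it fails, then $\mathbb P(X\le t\mid Y=y)=\frac12$ for some rational $t$. For each $t$, this probability is either strictly monotone in $y$ or identically $0$ or $1$. So only countably many $y$ are concerned.

Next, $F_{G_n}\to F_G$ uniformly, and $F_G$ is continuous and strictly increasing on $(0,\infty)$. Also $Q_{G_n}(w_n)\to Q_G(w)$ when $w_n\to w\in(0,1)$ and $Q_G$ is continuous at $w$. This proves the claim for $T$. The errors of the three rules therefore converge in law, and (b) gives uniform integrability.

(d) The first inequality is clear. For the second, by (c) we may assume that $G$ has compact support. Let $X'$ be drawn from the posterior, independently of $X$ given $Y$. Since $D_G(y)$ equals $B_G(y)$ or $T_G(y)$, submodularity gives
$$\rho(G)\le\mathbb E\,c_G(T_G(Y),Y)\le\mathbb E\,c_G(X',Y)=\mathbb E|X'-X|^q.$$
Given $Y$, the operator $h\mapsto h(X)-h(X')$ has norm at most $2$, $\sqrt2$ and $2$ on $L_1$, $L_2$ and $L_\infty$. By the Riesz–Thorin theorem, the $q$-th power of its norm on $L_q$ is at most $2^{\max(1,q-1)}$. Apply this to $h(x)=x-B_G(Y)$.

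(e) By (b), there is $c=c(q)$ such that $\mathbb E\exp(c(B_G(Y)-X)^2)\le2$. Put
$$V(t)=\mathbb E\exp\big(c(B_G(t+Z)-t)^2\big).$$
Since $B_G$ is monotone, $|B_G(t+Z)-t|\ge|B_G(y)-t|$ on one of the events $\{Z\ge|y-t|\}$ and $\{Z\le-|y-t|\}$. Each has probability at least $K^{-1}e^{-|y-t|^2}$. Hence
$$\exp\big(c(B_G(y)-t)^2\big)\le KV(t)e^{|y-t|^2}.\qquad\square$$

### 5.2 One resolution level

We keep the notation of section 4.1, so $n\le e^\ell$. The vector $\theta$ may be random, independent of $z$.

**Lemma 5.2.** *(a) There is an event $\Omega$ with $\mathbb P(\Omega^c)\le3e^{-\kappa\ell}$ on which $\|z\|_\infty\le\Lambda$ and $\theta^*_k-2\Lambda\le L_k\le\theta_k^*$ for all $k$.*

*(b) Fix $c,M,p_0>0$ and $m\ge1$. Suppose that $n\ge e^{c\ell}$ and $\mathbb E\bar N_\theta(\lambda)\le\ell^M\lambda^{-p_0}$ for all $\lambda>0$. Then, for $\ell$ large,*
$$\mathbb E\|\theta^*-L\|_m^m\le K\ell^{-m/4}.$$

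**Proof.** (a) Let $\Omega$ be the event that $\|z\|_\infty\le\Lambda$ and
$$|S(\lambda)-\mathbb E[S(\lambda)\mid\theta]|\le2\Lambda e^{\omega^2/2}\sqrt n\qquad\text{for all }\lambda\in\mathcal G .$$
By (4.1), each term of $S(\lambda)$ lies in an interval of length $4e^{\omega^2/2}$. The grid has at most $e^{2\ell}$ points. Hoeffding's inequality gives
$$\mathbb P(\Omega^c)\le(n+2e^{2\ell})e^{-\Lambda^2/2}\le3e^{-\kappa\ell}.$$

Put $\tau=\Psi(-\omega a)$. For every $x$,
$$\mathbb 1_{|x|>\lambda+2a}-\tau\le\Psi(\omega(x-\lambda-a))+\Psi(\omega(-x-\lambda-a))\le\mathbb 1_{|x|>\lambda}+2\tau .$$
So on $\Omega$, for all $\lambda\in\mathcal G$,
$$n\bar N_\theta(\lambda+2a)-2\Delta\le\hat N(\lambda)\le n\bar N_\theta(\lambda). \tag{5.1}$$
The right inequality gives $L'_k\le\theta^*_k$. On $\Omega$ we also have $|y_k^*-\theta_k^*|\le\Lambda$. Therefore $L_k=\max(L'_k,(y_k^*-\Lambda)_+)$, and (a) follows.

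(b) Let $d=\lceil2\Delta\rceil$. We have $\omega a=\ell^{1/12}$, $\omega^2=o(\ell)$ and $n\ge e^{c\ell}$. So $d/n$ tends to zero faster than any power of $1/\ell$. Put $A=\ell^{(M+m)/p_0}$, which is at most $e^\ell$ for $\ell$ large, and set $\theta^*_k=0$ for $k>n$.

On $\Omega$, we claim that
$$L_k\ge\theta^*_{k+d}-3a\qquad\text{whenever }\theta_k^*\le A .$$
This is trivial if $\theta^*_{k+d}\le3a$. Otherwise, let $\lambda$ be the largest grid point strictly below $\theta^*_{k+d}-2a$. Then $n\bar N_\theta(\lambda+2a)\ge k+d$, so (5.1) gives $\hat N(\lambda)\ge k$. Hence $L_k\ge\lambda\ge\theta^*_{k+d}-3a$.

The sum of $\theta^*_k-\theta^*_{k+d}$ over the ranks with $\theta^*_k\le A$ telescopes and is at most $dA$. At most $dA/a$ of its terms can exceed $a$. So, on $\Omega$,
$$\|\theta^*-L\|_m^m\le(4a)^m+(2\Lambda)^m\Big(\bar N_\theta(A)+\frac{dA}{na}\Big).$$
Since $\mathbb E\bar N_\theta(A)\le\ell^{-m}$, the right side has expectation $O(\ell^{-m/4})$.

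Finally, we always have $\|\theta^*-L\|_m\le\Lambda+\|z\|_m$. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes at most $K\Lambda^me^{-\ell/2}$. $\square$

Write $\tilde\theta_k=B_{\hat G}(y_k)$ for the uncapped estimate.

**Lemma 5.3.** *For $1\le m<\infty$,*
$$\|\hat\theta-y\|_\infty\le K\Lambda,\qquad\|\hat\theta-\theta\|_m\le K_m\big(1+\|z\|_m+\|\theta^*-L\|_m\big).$$
*The same bounds hold for $\tilde\theta$.*

**Proof.** Let $t_k=\operatorname{sign}(y_k)L_{\mathrm{rk}(k)}$. Then $\|y-t\|_\infty\le\Lambda$ and
$$\|y-t\|_m=\|y^*-L\|_m\le\|z\|_m+\|\theta^*-L\|_m .$$
Apply Lemma 5.1 (e) to $\hat G$ at the points $(y_k,t_k)$. Since $\frac1n\sum_kV(t_k)\le2$, we have $\log V(t_k)\le\log(2n)\le\Lambda^2$ and $\frac1n\sum_k(\log V(t_k))^{m/2}\le K_m$. The bounds follow for $\tilde\theta$. They follow for $\hat\theta$ because $\hat\theta_k\in\{t_k,\tilde\theta_k\}$. $\square$

**Lemma 5.4.** *Let $n\to\infty$, and let $G$ be a symmetric law.*

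*(a) Suppose that $G[\theta]\to G$ weakly in probability and $\mathbb E\|\theta^*-L\|_{2q}^{2q}\to0$. Then*
$$\mathbb E\|\hat\theta-\theta\|_q^q\to\rho(G),\qquad\mathbb E\|\tilde\theta-\theta\|_q^q\to b(G).$$

*(b) Suppose that the $\theta_k$ are iid with a symmetric law $G_n\to G$. Let $\check\theta$ be any estimator, possibly randomized. Then $\liminf\mathbb E\|\check\theta-\theta\|_q^q\ge b(G)$. If moreover $\mathbb P(\check\theta^*\le\theta^*)\to1$, then*
$$\liminf\mathbb E\|\check\theta-\theta\|_q^q\ge\rho(G).$$

**Proof.** (a) Let $\iota$ be a uniform index and $\xi$ a uniform sign, independent of each other and of the data. Then $\xi(\theta_\iota,y_\iota)\to(X,Y)$ in law. The assumptions imply that $\hat G\to G$ in probability.

Let $F_n$ be the empirical distribution function of the $|y_k|$. Given $\theta$, it has mean $F_{G[\theta]}$ and variance at most $1/n$ at each point. So it converges to $F_G$, uniformly in probability. Moreover,
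$$L_{\mathrm{rk}(\iota)}=Q_{G[L]}\big(F_n(|y_\iota|)\big).$$
The convergence of Bayes rules and quantiles shown in Lemma 5.1 (c), and the continuous mapping theorem, give
$$\xi(\theta_\iota,y_\iota,\tilde\theta_\iota,\hat\theta_\iota)\longrightarrow(X,Y,B_G(Y),D_G(Y))\quad\text{in law}. \tag{5.2}$$
By Lemma 5.3, the errors have bounded moments of order $2q$. So their moments of order $q$ converge.

(b) Write $c_n=c_{G_n}$. Conditioning on the data gives
$$\mathbb E\|\check\theta-\theta\|_q^q=\mathbb E\,\frac1n\sum_kc_n(\check\theta_k,y_k)\ge b(G_n),$$
which proves the first claim.

For $x,y\ge0$, submodularity and symmetry give
$$2c_n(x,y)=c_n(x,y)+c_n(-x,-y)\le c_n(x,-y)+c_n(-x,y)=2c_n(-x,y).$$
Thus $c_n(\check\theta_k,y_k)\ge c_n(|\check\theta_k|,|y_k|)$. By submodularity, sorting the two sequences in the same order lowers the sum further. By convexity, the minimum of $c_n(\cdot,y_k^*)$ over $[0,\theta_k^*]$ is reached at $\min(B_{G_n}(y^*_k),\theta_k^*)$. So, on the event $\{\check\theta^*\le\theta^*\}$,
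$$\sum_kc_n(\check\theta_k,y_k)\ge\sum_kc_n(\check\theta^*_k,y^*_k)\ge\sum_kc_n(\theta_k^\circ,y_k),$$
where
$$\theta_k^\circ=\operatorname{sign}(y_k)\min\big(|B_{G_n}(y_k)|,\theta^*_{\mathrm{rk}(k)}\big).$$
Since $G[\theta]\to G$ in probability, the proof of (5.2) applies with $G_n$ and $\theta^*$ in place of $\hat G$ and $L$. It shows that $c_n(\theta^\circ_\iota,y_\iota)\mathbb 1_{\check\theta^*\le\theta^*}$ converges in law to $c_G(D_G(Y),Y)$. Fatou's lemma concludes. $\square$

### 5.3 Proof of Theorem 4.1

**Proof of (i).** We always have $\hat\theta^*\le L$. By Lemma 5.2 (a), the relation $\hat\beta\preceq\beta$ fails with probability at most $\sum_j3e^{-\ell_j}\le5\varepsilon$.

**Proof of (iii).** On $\Omega$, Lemma 5.3 gives
$$|\hat\theta_k-\theta_k|\le\min(K\Lambda,|\theta_k|+|\hat\theta_k|),$$
and $\hat\theta^*\le\theta^*$. On $\Omega^c$ we use Lemma 5.3 and the Cauchy–Schwarz inequality. Together these give
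$$\mathbb E\|\hat\theta-\theta\|_q^q\le\frac Kn\sum_k\min(|\theta_k|,\Lambda)^q+K\Lambda^qe^{-\kappa\ell/2}.$$
Multiply by $\varepsilon^q2^{j\gamma}$ and sum over $j$, using $\kappa\ge2\gamma$.

**Proof of (ii).** Choose $p_0$ with $\gamma/\delta<p_0<\min(p,q)$, and set
$$J=\lceil\delta^{-1}\log_2(1/\varepsilon)\rceil,\qquad v_\varepsilon=\varepsilon^q2^{J\gamma}\asymp\varepsilon^{q-\gamma/\delta}.$$
Write $j=J+i$ and $\theta^{(i)}=\beta_{j\cdot}/\varepsilon$. The definition of the weak ball, or Markov's inequality for a strong ball, gives
$$\mathbb E\bar N_{\theta^{(i)}}(\lambda)\le\pi_i\lambda^{-p_0},\qquad\pi_i=C^{p_0}2^{-i\delta p_0}. \tag{5.3}$$
Here we used $\bar N\le1$ to lower the exponent from $p$ to $p_0$. We write an expectation so that the argument also covers random signals.

The risk equals $v_\varepsilon\sum_i2^{i\gamma}e_i$, where $e_i=\mathbb E\|\hat\theta^{(i)}-\theta^{(i)}\|_q^q$. We first show that, for small $\varepsilon$,
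$$2^{i\gamma}e_i\le K2^{-c|i|}. \tag{5.4}$$

Fix $m>q$ and $\eta>0$. We claim that, for all $i$,
$$\big(\mathbb E\|\hat\theta^{(i)}-\theta^{(i)}\|_m^m\big)^{1/m}\le K2^{\eta|i|}. \tag{5.5}$$
Suppose first that $|i|>M'\log\ell_0$, with $M'$ large enough. Then $\Lambda^2\le K(\ell_0+|i|)\le K2^{2\eta|i|}$, and the first bound of Lemma 5.3 suffices. If $|i|\le M'\log\ell_0$, then $n\ge e^{c\ell_j}$ and $\pi_i\le\ell_j^M$ for some $c,M$. Lemma 5.2 (b) and the second bound of Lemma 5.3 then show that the left side of (5.5) is bounded.

For $i<0$, (5.4) follows from (5.5) if $\eta$ is small. For $i\ge0$, let $U=\hat\theta^{(i)}_\iota-\theta^{(i)}_\iota$, with $\iota$ a uniform index, and let $\gamma'=\min(\delta p_0,2\gamma)>\gamma$. Since $\hat\theta^*\le\theta^*$ on $\Omega$, we have for $0<\lambda\le1$
$$\mathbb P(|U|>\lambda)\le2\pi_i(\lambda/2)^{-p_0}+3e^{-\kappa\ell_j}\le K2^{-i\gamma'}\lambda^{-p_0}.$$
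Integrate this bound on $\{|U|\le1\}$, and use Hölder's inequality on $\{|U|>1\}$. This gives
$$e_i=\mathbb E|U|^q\le K2^{-i\gamma'}+K2^{-i\gamma'(1-q/m)}2^{\eta qi}.$$
Taking $m$ large and $\eta$ small proves (5.4).

The same argument applies to $U=D_G(Y)-X$, by Lemma 5.1 (b) and the bound $|D_G|\le|T_G|$. It shows that
$$2^{i\gamma}b(G)\le2^{i\gamma}\rho(G)\le K2^{-c|i|}\quad\text{if }G(|x|>\lambda)\le\pi_i\lambda^{-p_0}\text{ for all }\lambda>0. \tag{5.6}$$

Now take any sequence $\varepsilon\to0$ and any signals $\beta^\varepsilon\in\Theta$. For each fixed $i$, the laws $G[\theta^{(i)}]$ are tight by (5.3). Along a subsequence,
$$G[\theta^{(i)}]\to G_i\qquad\text{for every }i\in\mathbb Z. \tag{5.7}$$
Lemmas 5.2 (b) and 5.4 (a) give $e_i\to\rho(G_i)$. By (5.4), (5.6), the continuity of $\rho$ and dominated convergence, both $\mathcal R_\varepsilon(\hat\beta,\beta^\varepsilon)/v_\varepsilon$ and $I^{sp}_\varepsilon(\beta^\varepsilon)/v_\varepsilon$ tend to $\sum_i2^{i\gamma}\rho(G_i)$. Since the sequence was arbitrary, (ii) follows. $\square$

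### 5.4 Proof of Theorem 3.1

**Upper bounds in (i).** Theorem 4.1 gives $R^{sp}_\varepsilon\le\sup_\Theta I_\varepsilon^{sp}+o(v_\varepsilon)$. For $R_\varepsilon$, use $\tilde\theta$ at the levels $|i|\le i_0$ and $\hat\theta$ at the others. The same subsequence argument bounds the maximal risk by
$$\sup_\Theta I_\varepsilon+(K2^{-ci_0}+o(1))v_\varepsilon ,$$
and $i_0$ is arbitrary.

**Lower bounds in (i).** Take any $\beta^\varepsilon\in\Theta$, and a subsequence satisfying (5.7). We build a prior whose draws are sparser than $\beta^\varepsilon$.

Fix $i_0$ and $\eta\in(0,1)$. Draw $X\sim G_i$ and keep its sign. Replace $|X|$, if it is positive, by the largest point of the grid $\{0,\eta,2\eta,\dots\}\cap[0,1/\eta]$ strictly below it. Then, independently, set the result to zero with probability $\eta$. Call $H_i$ the law obtained. We have $H_i\to G_i$ as $\eta\to0$, and for each positive grid point $t$,
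$$H_i(|x|\ge t)=(1-\eta)\,G_i(|x|>t).$$

Let $\beta'$ have independent coefficients, with $\beta'_{J+i,k}/\varepsilon\sim H_i$ for $|i|\le i_0$, and zeros at the other levels. The portmanteau theorem gives $\liminf\bar N_{\theta^{(i)}}(t)\ge G_i(|x|>t)$. So, by the law of large numbers, with probability tending to one,
$$\#\{k:|\beta'_{J+i,k}|\ge\varepsilon t\}\le N_{\beta^\varepsilon}(J+i,\varepsilon t)$$
for all $|i|\le i_0$ and all positive grid points $t$. If $G_i(|x|>t)=0$, the left side is simply zero. On this event $\beta'\preceq\beta^\varepsilon$, and hence $\beta'\in\Theta$.

Given an estimator, truncate its coefficients to $[-\varepsilon/\eta,\varepsilon/\eta]$, and count the loss only at the levels $|i|\le i_0$. This does not increase the loss at $\beta'$, and it preserves the relation $\preceq$. The loss is now at most $Kv_\varepsilon$, so the event $\{\beta'\notin\Theta\}$ contributes $o(v_\varepsilon)$ to the Bayes risk.

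Apply Lemma 5.4 (b) at each level, treating the other levels as randomization. Along the subsequence,
$$\liminf\frac{R^{sp}_\varepsilon}{v_\varepsilon}\ge\sum_{|i|\le i_0}2^{i\gamma}\rho(H_i),\qquad\liminf\frac{R_\varepsilon}{v_\varepsilon}\ge\sum_{|i|\le i_0}2^{i\gamma}b(H_i).$$
Let $\eta\to0$ and then $i_0\to\infty$. The right sides tend to $\lim I^{sp}_\varepsilon(\beta^\varepsilon)/v_\varepsilon$ and $\lim I_\varepsilon(\beta^\varepsilon)/v_\varepsilon$. Choosing near maximizers $\beta^\varepsilon$ proves the lower bounds, up to $o(v_\varepsilon)$.

Both suprema are $O(v_\varepsilon)$ by (5.6). For a large fixed $i$, the ball contains the signal equal to $\varepsilon$ at level $J-i$ and to zero elsewhere. So both suprema are at least $cv_\varepsilon$. This proves (i).

**Proof of (ii).** Combine (i) with Lemma 5.1 (d).

For (iii) we need a prior whose constrained risk exceeds every unconstrained Bayes risk.

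**Lemma 5.5.** *If $q>1$, there is a finitely supported symmetric law $H$ with $\rho(H)>\mathbb E|Z|^q$.*

**Proof.** Let $H_m$ be uniform on $\{kh:|k|\le m\}$, where $0<h<\frac14$. We find the limit of the capped rule near $kh$, as $k\to\infty$ and $m-k\to\infty$.

By strict convexity,
$$B_{H_m}(kh+z)-kh\longrightarrow B(z)=\arg\min_x\sum_{l\in\mathbb Z}|x-lh|^q\varphi(z-lh).$$
The function $B$ is odd and non decreasing, and $B(z+h)=B(z)+h$. It therefore fixes the multiples of $h/2$, and $|B(z)-z|\le h/2$.

With $\Phi$ the normal distribution function,
$$(2m+1)\,\mathbb P(Y\le kh+z)-(k+m+1)\longrightarrow\sum_{l\ge1}\Phi(z-lh)-\sum_{l\ge0}\Phi(-z-lh).$$
The limit is strictly increasing in $z$ and equals $l$ at $z=(l+\frac12)h$. Hence, for almost every $z$, $T_{H_m}(kh+z)-kh$ tends to the multiple of $h$ nearest to $z$.

So $D_{H_m}(kh+z)-kh\to z+\zeta(z)$ almost everywhere, where $\zeta$ has period $h$, $|\zeta|\le h/2$, and $\zeta(z)\le-z$ on $(0,h/2)$. By symmetry and Fatou's lemma,
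$$\liminf_m\rho(H_m)\ge\mathbb E|Z+\zeta(Z)|^q .$$

Put $w(z)=q\operatorname{sign}(z)|z|^{q-1}\varphi(z)$. The function $|z|^q$ is convex, and strongly convex on $[\frac12,\frac52]$. Therefore
$$\mathbb E|Z+\zeta(Z)|^q-\mathbb E|Z|^q\ge\int w\zeta+c\int_1^2\zeta^2\ge\int w\zeta+c'h^2 ,$$
with $c'>0$ independent of $h$.

It remains to show that $\int w\zeta=o(h^2)$. Since $q>1$, $w$ is absolutely continuous, $w'\in L_1$, and $\int w=\int w'=0$. Let $P$ be the primitive, vanishing at $0$, of $\zeta$ minus its mean over a period. Then $P$ has period $h$ and $|P|\le h^2$, so
$$\Big|\int w\zeta\Big|=\Big|\int w'P\Big|\le h^2\int_0^h\Big|\sum_lw'(z+lh)\Big|\,dz .$$
For any $\psi\in L_1$, $\int_0^h|\sum_l\psi(z+lh)|\,dz\to|\int\psi|$ as $h\to0$. This holds for continuous compactly supported $\psi$ by Riemann sums, and extends by density. With $\psi=w'$ we obtain $\int w\zeta=o(h^2)$. Choose $h$ small, and then $m$ large. $\square$

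**Proof of (iii).** Take $H$ from Lemma 5.5, and set $\sigma=\rho(H)-\mathbb E|Z|^q>0$. Choose $\beta\in\Theta$ with $I_\varepsilon(\beta)\ge R_\varepsilon-o(v_\varepsilon)$. Fix a large integer $i$.

Let $\beta'=(1-\eta)\beta$ at all levels except $J-i$. At that level put $\varepsilon\theta$, where the coordinates of $\theta$ lie in the support of $H$ and $G[\theta]\to H$.

For a weak ball, this level adds at most $K2^{-i\delta p}$ to the supremum that defines the ball. So $\beta'\in\Theta$ with $\eta=K2^{-i\delta p}$. For a strong ball, $\eta=K2^{-i\delta u}$ suffices in the same way, and $\eta=0$ if $u=\infty$. In every case, $\eta=o(2^{-i\gamma})$ as $i\to\infty$.

Scaling a prior by $1-\eta$ amounts to raising the noise level and multiplying the loss by $(1-\eta)^q$. It therefore multiplies $b$ by at least $(1-\eta)^q$. Using $\rho\ge b$ at the other levels, and $b\le\mathbb E|Z|^q$ at level $J-i$, we get
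$$I_\varepsilon^{sp}(\beta')\ge(1-\eta)^qI_\varepsilon(\beta)+v_\varepsilon2^{-i\gamma}(\sigma-o(1))\ge R_\varepsilon+v_\varepsilon\big(\sigma2^{-i\gamma}-K\eta-o(1)\big).$$
For $i$ large, $\sigma2^{-i\gamma}-K\eta>0$. Part (i) concludes. $\square$

### 5.5 Proofs of Theorem 4.2 and Proposition 2.1

**Proof of Theorem 4.2.** Under $\Pi$, $\mathbb P(|\beta_{jk}|>\lambda)\le(C2^{-j\delta}/\lambda)^p$. So (5.3) holds, and with it (5.4) and, for $G=G_{J+i,\varepsilon}$, (5.6).

Along a subsequence of any sequence, $G_{J+i,\varepsilon}\to G_i$ for all $i$. Then $G[\theta^{(i)}]\to G_i$ in probability. By Lemmas 5.2 (b) and 5.4 (a), the Bayes risk of (4.2) and the stated sum, divided by $v_\varepsilon$, both tend to $\sum_i2^{i\gamma}\rho(G_i)$. This limit is positive, since $G_0$ is a symmetrized, shifted and rescaled Pareto law. Lemma 5.4 (b), applied at each level, gives the lower bound. $\square$

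**Proof of Proposition 2.1.** Let $\mu=c_0\sqrt{\log(1/\varepsilon)}$. Let $j$ be the largest integer with $\varepsilon\mu2^{j\delta}\le C$, and put $n=2^j$. Draw $\theta$ uniformly from $\{0,\mu\}^n$. The signal equal to $\varepsilon\theta$ at level $j$, and to zero elsewhere, belongs to $\Theta$.

With probability tending to one, $\max_ky_k\le\mu+2\sqrt{\log n}$. Since $\log n\sim\delta^{-1}\log(1/\varepsilon)$, we may choose $c_0$ so small that all the likelihood ratios $e^{\mu y_k-\mu^2/2}$ are then at most $\sqrt n-1$. Given such data, the $\theta_k$ are independent, and each vanishes with probability at least $n^{-1/2}$. So any selected set of at least $n/4$ indices avoids the zeros of $\theta$ with posterior probability at most $e^{-\sqrt n/4}$.

Hence, with probability at least $\nu-o(1)$, the estimator has fewer than $n/4$ non zero coefficients at level $j$ while $\theta$ has at least $9n/20$. Its loss is then at least $2^{j\gamma}(\varepsilon\mu)^q/5$, which is of order $(\varepsilon\mu)^{q-\gamma/\delta}$. $\square$
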